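\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\DontPrintSemicolon
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Quantiles of a Social Network:\\ Polling and Defending the Average Opinion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider French-DeGroot opinion dynamics with competing leaders. We prove that every connected undirected weighted network has, for every $k$, a panel of $k$ nodes (with repetition allowed) that represents it under all placements of leaders at once. The total influence of any leader on the panel is at least $k+1$ times its average influence on the network, minus one. On a path, the panel consists of the usual quantiles. Two exact worst-case results for undirected networks follow. First, when each party has one leader, polling the panel gives the average opinion to within $1/(2k+2)$, and no deterministic poll of $k$ nodes guarantees less. Second, a party that moves first can choose $k$ leaders so that $t\le k$ opposing leaders shift the average opinion to at most $t/(k+1)$, and this bound is best possible. The panels are the local minima of an energy built from information centrality and effective resistance. Finding an exact panel is PLS-hard, but a panel with additive slack $\delta$ can be found in time polynomial in the network size, $k$, $1/\delta$, and the ratio of the edge weights. In directed networks such panels need not exist, and we give a substitute that loses a factor $O(\log k)$.
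\end{abstract}

\section{Introduction}

In the French-DeGroot model~\cite{Fre56,DeG74}, each member of a social network moves his or her opinion toward those of the neighbors. When two parties install leaders with fixed opinions $0$ and $1$, the other opinions settle between these values, and their average measures the outcome of the competition. Yi, Castiglia, and Patterson~\cite{YCP19} take the leaders of party $0$ as given and ask how party $1$ should choose its own to bring this average to a target $\alpha$.

Two questions come before this one. The first is whether the average can be observed. A party can poll only a few individuals, and it may not know where the leaders are. The second is which targets can be reached at all if party $0$ has chosen its leaders well. For one leader per party in an undirected network, the balance formula of~\cite{YCP19} answers the second question: a leader of maximum information centrality concedes at most $1/2$.

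On a line, quantiles are the natural tool for both questions. The $k$ points that cut the population into $k+1$ equal parts locate any dividing point to within one part. They also confine any opposing leader to one part. A general network has no ordering, and $k$ nodes usually do not separate it.

Our main result is that every connected undirected network nevertheless has quantiles. For each $k$ there are nodes $p_1,\dots,p_k$, not necessarily distinct, such that
\begin{align}
\label{main.eqn}
1-|S_0|\;\le\;(k+1)\,\mu-\sum_{i=1}^k \hat x_{p_i}\;\le\;|S_1|
\end{align}
for \emph{all} disjoint nonempty leader sets $S_0$ and $S_1$. Here $\hat x$ is the steady state and $\mu$ is its average. The bounds do not depend on the size, topology, or weights of the network. It suffices to choose the nodes to minimize
\begin{align}
\label{energyIntro.eqn}
(k+1)\sum_{i=1}^k\frac{1}{\theta(p_i)}-\sum_{i<j}R_{p_i,p_j},
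\end{align}
where $\theta$ is information centrality and $R$ is effective resistance.

Inequality~(\ref{main.eqn}) answers both questions for undirected networks. It gives a fixed, equally weighted poll with error at most $(|S_0|+|S_1|-1)/(2k+2)$. For one leader per party this is exactly the best worst-case error of a deterministic poll. A uniformly random sample, in comparison, can have error of order $1/\sqrt k$. Next, if party $0$ uses the quantiles as its leaders, the sum in~(\ref{main.eqn}) vanishes, and party $1$ needs at least $\alpha(k+1)$ leaders to reach $\alpha$. This bound is tight on trees. Both results hold for the absolute and the influenced leaders of~\cite{YCP19}.

We also determine the scope of the theorem. Its general form, which allows weighted populations and candidate sets, holds in a strongly connected network if and only if the random walk is reversible. If the panel must consist of distinct members of a given subpopulation, then for a bounded number of leaders the worst-case error of its average is $\Theta(\log k/k)$, in both directed and undirected networks. Finally, we prove a hardness result and give a local search algorithm.

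\subsubsection*{Related work}
Most work on leader selection with two parties treats the second mover~\cite{YOASS13,VFFO14,YCP19}. The game in which each party targets a single node is studied in~\cite{GMRT18}. First-mover strategies have been considered for cascades~\cite{BKS07} and for Voronoi games, where each node follows its nearest leader~\cite{GMPPR14}. Placing facilities at quantiles is a standard strategy in the Voronoi game on a line; see~\cite{Mah26}.

The strongest earlier bounds that we know for our problems come from social choice. For any distribution of rankings, there is a committee of $k$ candidates such that each outsider is ranked above the whole committee with probability $O(1/k)$~\cite{JMW20}. The bound was improved to $9.8217/k$ in~\cite{CLRVW25} and then to $4.911/k$~\cite{SNL25,CRW26}. Ranking the nodes by the order in which a random walk first visits them, one obtains a leader set that concedes at most $4.911\,t/k$ to $t$ opponents. One also obtains a poll with unequal real weights and error $O((|S_0|+|S_1|)/k)$. Both hold in directed networks too. For general rankings, however, no bound below $2/(k+1)$ is possible~\cite{CLRVW25}, so this route cannot give our value $1/(k+1)$. It also does not provide equal weights. We use it in Section~\ref{directed.sec} to obtain them at a logarithmic loss.

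Quadrature on graphs is studied in~\cite{LS20,CM21}, with errors that depend on the smoothness of the integrand. Choosing sample points by minimizing an energy goes back to Fekete points, and~(\ref{energyIntro.eqn}) with $k$ in place of $k+1$ is the resistance analogue of the support points of~\cite{MJ18}. Deriving pointwise bounds from the optimality of a quadratic form is the idea of Bang's lemma~\cite{Ban51}. Combining optimality with a maximum principle appears in Lieb's separation argument for Coulomb systems; see~\cite{RS16}. Our proof adds two steps. We use the coefficient $k+1$, and we minimize over \emph{signed} integer vectors, which that coefficient then forces to be nonnegative.

\subsubsection*{Paper outline}
Section~\ref{prelim.sec} fixes notation, and Section~\ref{problem.sec} states the model and the two problems. Section~\ref{analysis.sec} proves the quantile theorem and presents its consequences and limits. Section~\ref{algorithm.sec} gives the algorithm, and Section~\ref{conclusion.sec} concludes. The remaining proofs are in the Appendix.

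\section{Preliminaries}
\label{prelim.sec}

\paragraph*{Graphs and Matrices}
A network is a strongly connected graph $\G=(\V,\mathcal E,w)$ with $n\ge2$ nodes and positive edge weights. It is undirected if $w(u,v)=w(v,u)$ for all $u,v$. Its Laplacian is $L=D-A$, where $A$ is the weighted adjacency matrix and $D$ is the diagonal matrix of out-degrees. We write $e_v$ for a basis vector, $\one$ for the all-one vector, and $L^\dag$ for the pseudoinverse of $L$.

\paragraph*{Random Walks and Influence}
The random walk has transition matrix $T=D^{-1}A$ and stationary distribution $\pi$. It is \emph{reversible} if $\mathrm{diag}(\pi)T$ is symmetric. For a nonempty set $U\subseteq\V$, let $\tau_U\ge0$ be the first time the walk is in $U$.

For $u\in U$, the \emph{influence vector} $h^{u,U}$ has as its $v$-th entry the probability that the walk from $v$ is at $u$ at time $\tau_U$. It is the unique vector $h$ that agrees with $e_u$ on $U$ and satisfies $(Lh)_v=0$ for $v\notin U$~\cite{DS84}. Note that $\sum_{u\in U}h^{u,U}=\one$.

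\paragraph*{Effective Resistance and Information Centrality}
In an undirected network, the effective resistance~\cite{KR93} is
\[
R_{u,v}=L^\dag_{u,u}-2L^\dag_{u,v}+L^\dag_{v,v},
\]
and the information centrality~\cite{SZ89} is $\theta(u)=n/\sum_vR_{u,v}$. If $\one^\top z=0$, then $Rz+2L^\dag z$ is a multiple of $\one$. Hence
\begin{align}
\label{LR.eqn}
LRz=-2z\qquad\text{whenever }\one^\top z=0 .
\end{align}

\section{Problem Formulation}
\label{problem.sec}

\subsection{System Dynamics}
We use the two systems of~\cite{YCP19}. The parties have disjoint nonempty leader sets $S_0$ and $S_1$, and $S=S_0\cup S_1$. Every follower $v\notin S$ obeys $\dot x_v=-(Lx)_v$.

In an \emph{absolute leader system}, each node of $S_i$ is held at opinion $i$. The steady state is
\begin{align}
\label{steady.eqn}
\hat x=\sum_{u\in S_1}h^{u,S}=\one-\sum_{u\in S_0}h^{u,S}.
\end{align}

In an \emph{influenced leader system}, each node $v$ has a stubbornness $\kappa_v>0$, and a leader $v\in S_i$ obeys $\dot x_v=-(Lx)_v+\kappa_v(i-x_v)$. Let $\G^+$ be obtained from $\G$ by joining a new leaf $v'$ to each node $v$ with weight $\kappa_v$. A leaf that is not a leader does not affect the steady state. Thus $\hat x$ agrees on $\V$ with the steady state of the absolute system on $\G^+$ whose leaders are $\{v':v\in S_0\}$ and $\{v':v\in S_1\}$.

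In both systems $\hat x\in[0,1]^{\V}$, and the \emph{average opinion} is
\[
\mu(S_0,S_1)=\frac1n\sum_{v\in\V}\hat x_v .
\]

\subsection{Selection Problems}

\begin{problem}[Polling]
\label{poll.prob}
Given $\G$, $k$, $|S_0|$, and $|S_1|$, but not the sets $S_0$ and $S_1$, read $\hat x$ at no more than $k$ nodes and estimate $\mu(S_0,S_1)$ with the smallest worst-case error.
\end{problem}

\begin{problem}[First-Mover Leader Selection]
\label{first.prob}
Given $\G$, budgets $k$ and $t$, and a nonempty candidate set $Q\subseteq\V$ for both parties, choose a nonempty $S_0\subseteq Q$ with $|S_0|\le k$ to minimize
\[
\max_{S_1\subseteq Q\setminus S_0,\ |S_1|\le t}\mu(S_0,S_1),
\]
where $\mu(S_0,\emptyset)=0$.
\end{problem}

The inner maximum is the largest average opinion that party $1$ can reach in the leader selection problems of~\cite{YCP19}. For both problems we seek the best guarantee that holds in every network.

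\section{Analysis}
\label{analysis.sec}

\subsection{Quantiles of an Undirected Network}

We allow the population to be any probability vector $\lambda$ on $\V$. The average opinion corresponds to $\lambda=\one/n$. A panel is described by a vector $\nu$ that records how many times each node appears in it.

\begin{definition}
\label{quantile.def}
Let $Q\subseteq\V$ be nonempty and let $k\ge1$ be an integer. A \emph{$k$-quantile vector} for $(\lambda,Q)$ is a nonnegative integer vector $\nu$, supported on $Q$, with $\one^\top\nu=k$, such that
\begin{align}
\label{quota.eqn}
\nu^\top h^{u,U}\ \ge\ (k+1)\,\lambda^\top h^{u,U}-1
\end{align}
for all $U\subseteq Q$ and $u\in U$. When $\lambda$ and $Q$ are not mentioned, they are $\one/n$ and $\V$.
\end{definition}

Think of $U$ as a set of rival leaders and of $\nu$ as an assembly with $k$ seats. Then~(\ref{quota.eqn}) is the lower bound on seats that Jefferson's apportionment method gives each party~\cite{BY82}. Here one assembly must satisfy it for every possible set of parties.

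Let $\mathcal X$ be the set of integer vectors supported on $Q$ whose entries sum to $k$. Negative entries are allowed. For an undirected network, define
\begin{align}
\label{energy.eqn}
\Psi(\nu)=(k+1)\,\lambda^\top R\,\nu-\tfrac12\,\nu^\top R\,\nu .
\end{align}
For $\lambda=\one/n$ and $\nu=\sum_ie_{p_i}$, this is~(\ref{energyIntro.eqn}). Put
\[
y=(k+1)\lambda-\nu,\qquad f=Ry,
\]
so that $\one^\top y=1$. Moving one unit from $a$ to $b$ changes the energy by
\begin{align}
\label{move.eqn}
\Delta_{a\to b}&=\Psi(\nu-e_a+e_b)-\Psi(\nu)\nonumber\\
&=f_b-f_a+R_{a,b}.
\end{align}
We call $\nu\in\mathcal X$ a \emph{local minimum} if $\Delta_{a\to b}\ge0$ for all $a,b\in Q$.

\begin{theorem}
\label{quantile.thm}
In an undirected network, a $k$-quantile vector exists for every $\lambda$, $Q$, and $k$. If $\lambda_u>0$ for all $u\in Q$, then the $k$-quantile vectors are exactly the local minima of $\Psi$ on $\mathcal X$.
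\end{theorem}

The proof rests on an identity that expresses the slack in~(\ref{quota.eqn}) as a nonnegative combination of energy changes.

\begin{lemma}
\label{identity.lem}
Let $\G$ be undirected, $\nu\in\mathcal X$, and $u\in U\subseteq\V$. There are numbers $c_b\ge0$, for $b\in U\setminus\{u\}$, with $\sum_bc_b\le D_{u,u}$ and
\begin{align}
\label{identity.eqn}
y^\top h^{u,U}=1-\frac12\sum_{b\in U\setminus\{u\}}c_b\,\Delta_{b\to u}.
\end{align}
If $|U|=2$, the single coefficient is positive.
\end{lemma}

\begin{IEEEproof}
Write $h=h^{u,U}$ and set $c_b=-(Lh)_b$. Since $h_b=0$ and $h\ge0$, we have $c_b\ge0$. The vector $Lh$ vanishes outside $U$, and its entries sum to zero because $L$ is symmetric. Therefore
\[
Lh=\sum_bc_b(e_u-e_b),
\]
and $\sum_bc_b=(Lh)_u\le D_{u,u}$. If $|U|=2$, then $h$ is not constant, so $Lh\ne0$ and $c_b>0$.

Let $z=y-e_u$ and $g=Rz$. Then $\one^\top z=0$, and~(\ref{move.eqn}) gives
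\[
g_u-g_b=f_u-f_b+R_{b,u}=\Delta_{b\to u}.
\]
Using~(\ref{LR.eqn}) and the symmetry of $L$,
\[
y^\top h-1=z^\top h=-\tfrac12\,g^\top Lh=-\tfrac12\sum_bc_b\,\Delta_{b\to u},
\]
which is~(\ref{identity.eqn}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{quantile.thm}]
On the hyperplane $\one^\top\nu=k$, the function $\Psi(\nu)$ equals $\nu^\top L^\dag\nu$ plus a linear function. Since $L^\dag$ is positive definite on $\one^\perp$, the sublevel sets of $\Psi$ on this hyperplane are bounded. So $\Psi$ attains its minimum on $\mathcal X$, and a local minimum exists.

Suppose that $\lambda_u>0$ on $Q$, and let $\nu$ be a local minimum. By Lemma~\ref{identity.lem}, $y^\top h^{u,U}\le1$ whenever $u\in U\subseteq Q$. This is~(\ref{quota.eqn}). It remains to show that $\nu\ge0$. Take $U=Q$. As $\nu$ is supported on $Q$, we have $\nu^\top h^{u,Q}=\nu_u$, and so
\[
\nu_u\ge(k+1)\lambda^\top h^{u,Q}-1\ge(k+1)\lambda_u-1>-1 .
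\]
Since $\nu_u$ is an integer, $\nu_u\ge0$.

Conversely, if $\nu$ is a quantile vector, then~(\ref{identity.eqn}) with $U=\{u,b\}$ gives $\Delta_{b\to u}\ge0$ for all distinct $u,b\in Q$.

For a general $\lambda$, take positive probability vectors that converge to it. There are finitely many nonnegative vectors in $\mathcal X$, so one of them is a quantile vector along a subsequence. Inequality~(\ref{quota.eqn}) passes to the limit.
\end{IEEEproof}

For $\lambda=\one/n$, the minimum of $\Psi$ over $\mathcal X$ is attained at a nonnegative vector. Hence every minimizer of~(\ref{energyIntro.eqn}) is a quantile vector. For $k=1$, the minimizers are the nodes of maximum information centrality.

The name comes from the path. Let an edge have population $F$ and $j$ panel members on its left. Applying~(\ref{quota.eqn}) to its two endpoints gives $j\le(k+1)F\le j+1$. So the $j$-th member from the left is a $j/(k+1)$-quantile of the population.

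\subsection{Polling the Average Opinion}

\begin{theorem}
\label{poll.thm}
Let $\G$ be undirected, and let $\nu=\sum_{i=1}^ke_{p_i}$ be a $k$-quantile vector. Then~(\ref{main.eqn}) holds for all $S_0$ and $S_1$ in the absolute leader system, and in the influenced leader system for all stubbornness values. Consequently, the estimate
\[
\tilde\mu=\frac{1}{k+1}\left(\sum_{i=1}^k\hat x_{p_i}+\frac{1+|S_1|-|S_0|}{2}\right)
\]
satisfies
\begin{align}
\label{pollError.eqn}
|\tilde\mu-\mu(S_0,S_1)|\le\frac{|S_0|+|S_1|-1}{2(k+1)} .
\end{align}
\end{theorem}

\begin{IEEEproof}
The middle term of~(\ref{main.eqn}) is $y^\top\hat x$. In the absolute system, $y^\top h^{u,S}\le1$ for each $u\in S$. The first expression in~(\ref{steady.eqn}) then gives $y^\top\hat x\le|S_1|$. The second, together with $y^\top\one=1$, gives $y^\top\hat x\ge1-|S_0|$.

For the influenced system, extend $\lambda$ and $\nu$ by zeros to $\G^+$. Resistances within $\V$ do not change, and $R_{v',z}=R_{v,z}+1/\kappa_v$ for $z\ne v'$. Since $\one^\top y=1$, we get $f_{v'}=f_v+1/\kappa_v$. By~(\ref{move.eqn}) and Theorem~\ref{quantile.thm}, for $a\ne b$,
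\[
\Delta_{a'\to b'}=\Delta_{a\to b}+2/\kappa_b\ge0 .
\]
Lemma~\ref{identity.lem}, applied in $\G^+$, now gives $y^\top h^{u,U}\le1$ for every set $U$ of new leaves. The argument above then applies.

Finally,~(\ref{pollError.eqn}) follows by centering the interval in~(\ref{main.eqn}).
\end{IEEEproof}

One might hope to do better with unequal weights, a nonlinear estimate, or an adaptive choice of respondents. The next result shows that there is little to gain.

\begin{proposition}
\label{pollLower.prop}
For all $k,t\ge1$ and $\eps>0$, there is an unweighted tree on which every deterministic poll of $k$ nodes, even an adaptive one, has error at least $\frac{t}{2(k+t)}-\eps$ for some absolute leader sets with $|S_0|=1$ and $|S_1|=t$.
\end{proposition}

The proof is in Appendix~\ref{lower.app}. For $t=1$ the bound matches~(\ref{pollError.eqn}). Thus, with one leader per party, the worst-case value of Problem~\ref{poll.prob} over undirected networks is exactly $1/(2k+2)$. For $|S_0|=1$ and any fixed $t$, the ratio of the two bounds tends to $1$ as $k$ grows.

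In the absolute leader selection problem of~\cite{YCP19}, the set $S_0$ is known. If the network is undirected, we may merge $S_0$ into one node of population $|S_0|/n$ before choosing the panel. The same proof then gives error at most $|S_1|/(2k+2)$, however large $S_0$ is. Hence a panel of size $\lceil t/(2\eps)\rceil$ determines the objective $|\mu-\alpha|$ to within $\eps$, for every target and every set of at most $t$ leaders.

\subsection{Defending the Average Opinion}

\begin{theorem}
\label{first.thm}
Consider an absolute or influenced leader system on an undirected network. For every $Q$ and $k$, there is a nonempty $S_0\subseteq Q$ with $|S_0|\le k$ such that
\begin{align}
\label{first.eqn}
\mu(S_0,S_1)\le\frac{|S_1|}{k+1}\qquad\text{for all }S_1\subseteq Q\setminus S_0 .
\end{align}
For $1\le t\le k+1$, the supremum of the value of Problem~\ref{first.prob} over undirected networks is exactly $t/(k+1)$ in each system. For absolute leaders, it is approached by unweighted trees with $Q=\V$.
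\end{theorem}

\begin{IEEEproof}
In the absolute system, let $S_0$ be the support of a $k$-quantile vector $\nu$ for $(\one/n,Q)$. For $u\in S_1$, the vector $h^{u,S}$ vanishes on $S_0$. So~(\ref{quota.eqn}) gives $\lambda^\top h^{u,S}\le1/(k+1)$. Summing over $u\in S_1$ proves~(\ref{first.eqn}).

In the influenced system, apply the same argument in $\G^+$, with $\lambda$ uniform on $\V$ and candidate set $\{v':v\in Q\}$.

The matching examples are given in Appendix~\ref{lower.app}.
\end{IEEEproof}

The set $S_0$ does not depend on $t$. Against it, party $1$ needs at least $(k+1)/2$ leaders just to bring the average opinion to the neutral value.

\subsection{Directed Networks and Panels Without Repetition}
\label{directed.sec}

Theorem~\ref{quantile.thm} fails on a directed cycle. There, any set of at most $k$ leaders leaves a run of at least $(n-k)/k$ consecutive nodes, and one opposing leader captures the whole run. This share exceeds $1/(k+1)$ once $n>k(k+1)$. In fact, any failure of reversibility is enough.

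\begin{theorem}
\label{converse.thm}
A strongly connected network has a $k$-quantile vector for all $\lambda$, $Q$, and $k$ if and only if its random walk is reversible.
\end{theorem}

We prove this in Appendix~\ref{converse.app}.

Quantile panels may repeat a node, and they may contain nodes outside the population that they represent. If both are forbidden, the worst-case error grows by a logarithmic factor. With that loss, directed networks can be handled as well.

\begin{theorem}
\label{log.thm}
(i) Let $\G$ be strongly connected, $B\subseteq\V$, and $1\le k\le|B|$. There is a set $P\subseteq B$ of $k$ distinct nodes such that, in both systems and for all $S_0$ and $S_1$,
\begin{align}
\label{log.eqn}
\Bigl|\frac1k\sum_{p\in P}\hat x_p-\frac1{|B|}\sum_{v\in B}\hat x_v\Bigr|
\le\frac{(75+53\ln k)\,|S|}{k}.
\end{align}
(ii) There is a constant $c>0$ such that, for every $k\ge2$, some undirected network and some set $B$ of $2k$ nodes have the following property. For every $k$-element set $P\subseteq B$, there are absolute leader sets with $|S_0|=|S_1|=1$ for which the left side of~(\ref{log.eqn}) is at least $c\ln k/k$.
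\end{theorem}

The proof is in Appendix~\ref{log.app}. Part (ii) shows that Theorem~\ref{quantile.thm} cannot be obtained, even up to a constant factor, by rounding each entry of $k\lambda$ up or down.

\subsection{Hardness of Finding Exact Quantiles}

Quantile vectors always exist in undirected networks, so the computational question is one of search. They are local minima, which makes PLS the relevant complexity class.

\begin{theorem}
\label{hard.thm}
Given $k$ and an undirected network with rational weights written in binary, it is PLS-hard to find a $k$-quantile vector. This holds even for complete graphs with weights in $[1/2,3/2]$ and $k=n/2$.
\end{theorem}

The reduction is given in Appendix~\ref{hard.app}.

\section{Algorithm}
\label{algorithm.sec}

\subsection{Algorithm Intuition}
Lemma~\ref{identity.lem} shows that a noticeable violation of~(\ref{quota.eqn}), for any of the exponentially many sets $U$, yields a single move that lowers $\Psi$ noticeably. We therefore run a local search and stop when no large improvement remains. Intermediate vectors may have negative entries. The stopping threshold is small enough to exclude them from the output.

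\subsection{Local Search Algorithm}
Algorithm~\ref{alg:quantiles} treats the case $\lambda=\one/n$ and $Q=\V$. We write $D_{\max}$ for the largest weighted degree and $W$ for the ratio of the largest to the smallest edge weight.

\begin{algorithm}
\caption{$\nu=\mathrm{Quantiles}(\G,k,\delta)$}
\label{alg:quantiles}
compute the resistance matrix $R$\;
$\delta'\gets\min(\delta,1/n)$; \ $\eta\gets2\delta'/D_{\max}$\;
$\nu\gets k\,e_v$ for an arbitrary node $v$\;
\While{some $a,b\in\V$ have $\Delta_{a\to b}<-\eta$}{
$\nu\gets\nu-e_a+e_b$\;
}
\KwRet{$\nu$}
\end{algorithm}

\begin{theorem}
\label{alg.thm}
For an undirected network and $\delta>0$, Algorithm~\ref{alg:quantiles} returns a nonnegative integer vector $\nu$ with $\one^\top\nu=k$ and
\[
\nu^\top h^{u,U}\ge(k+1)\lambda^\top h^{u,U}-1-\delta
\]
for all $u\in U\subseteq\V$.
\end{theorem}

\begin{IEEEproof}
The algorithm stops because $\Psi$ is bounded below on $\mathcal X$. At that point, Lemma~\ref{identity.lem} gives
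\[
y^\top h^{u,U}\le1+\eta D_{\max}/2=1+\delta'.
\]
Taking $U=\V$ yields $\nu_u\ge(k+1)/n-1-\delta'>-1$, so $\nu\ge0$.
\end{IEEEproof}

For absolute leaders, the output therefore satisfies~(\ref{main.eqn}) with $|S_0|$ and $|S_1|$ multiplied by $1+\delta$. Its support concedes at most $(1+\delta)t/(k+1)$ to any $t$ opposing leaders.

\subsection{Complexity Analysis}

\begin{theorem}
Algorithm~\ref{alg:quantiles} uses $O\bigl(k^2n^4W(n+1/\delta)\bigr)$ arithmetic operations.
\end{theorem}

\begin{IEEEproof}
Let $R_{\max}$ be the largest resistance. The initial energy is at most $k(k+1)R_{\max}$. The minimum of $\Psi$ on $\mathcal X$ is attained at a nonnegative vector, so it is at least $-k^2R_{\max}/2$. There are thus at most $3k^2R_{\max}/\eta$ moves.

A resistance is at most the resistance of a connecting path, so $R_{\max}D_{\max}\le n^2W$. The number of moves is therefore $O(k^2n^2W/\delta')$. By~(\ref{move.eqn}), each move is found with $O(n^2)$ operations. Computing $R$ takes $O(n^3)$ operations.
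\end{IEEEproof}

\section{Conclusion}
\label{conclusion.sec}

We have shown that every connected undirected network has quantiles, and that they arise by trading information centrality against mutual resistance. They give the exact worst-case error of polling when each party has one leader. They also give the exact worst-case limit on how far $t$ leaders can shift the average opinion against $k$ well-placed opponents.

Two questions remain open. For directed networks with a bounded number of leaders, we do not know whether an equally weighted panel with repetition can always achieve error $O(1/k)$. We also do not know whether approximate quantiles can be found in time polynomial in $\log W$.

\appendix

\subsection{Lower Bounds on Trees}
\label{lower.app}

\begin{IEEEproof}[Proof of Proposition~\ref{pollLower.prop}]
Attach to a center $o$ a total of $k+t$ single leaves and $k+t$ paths of $N$ nodes each. Then $n=1+(k+t)(N+1)$. Let $S_0=\{o\}$, and answer $0$ to every query.

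After $k$ queries, at least $t$ of the single leaves and $t$ of the paths are untouched. If $S_1$ consists of $t$ untouched single leaves, then $\mu=t/n$. If $S_1$ consists of the neighbors of $o$ on $t$ untouched paths, then $\mu=tN/n$. Both choices agree with all answers. For one of them, the error is at least $t(N-1)/(2n)$, which tends to $t/(2(k+t))$ as $N\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of tightness in Theorem~\ref{first.thm}]
We use groups of leaves at doubling distances, as in the tree construction of~\cite{GMPPR14}. Let $\ell>k$. Take a path on the nodes $0,1,\dots,2^\ell$, called the spine. For $j=1,\dots,\ell$, attach $2^\ell$ leaves to node $2^j$, and call that node a hub. Then $n\le(\ell+2)2^\ell$.

Let $|S_0|\le k$. Let $Z$ be the set of spine nodes that are in $S_0$ or have an attached leaf in $S_0$, so $|Z|\le k$. We choose $S_1$ on the spine and outside $Z$. Adding $Z$ to $S_0$ can only lower opinions, so we may assume $Z\subseteq S_0$.

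Deleting $Z$ splits the spine into at most $k+1$ intervals, which contain at least $\ell-k$ hubs. Choose the $t$ intervals with the most hubs, or all intervals if there are fewer than $t$. They contain at least $t(\ell-k)/(k+1)$ hubs. Let $S_1$ consist of their left endpoints.

Consider a chosen interval with left endpoint $a$. If no node of $Z$ lies to its right, all its hubs have opinion $1$. Otherwise, let $b$ be the first such node. Opinions are linear between $a$ and $b$, so a hub $2^j$ in the interval has opinion
\[
1-\frac{2^j-a}{b-a}\ge1-\frac{2^j}{b}.
\]
The losses $2^j/b$, over all $2^j<b$, sum to less than $2$. The leaves of these hubs are followers and share the opinions of their hubs. Therefore
\[
\mu(S_0,S_1)\ge\frac{1}{\ell+2}\left(\frac{t(\ell-k)}{k+1}-2t\right),
\]
which tends to $t/(k+1)$ as $\ell\to\infty$.

For influenced leaders, fix any stubbornness values and multiply all edge weights of the tree by $\gamma>0$. This has the same effect on the steady state as dividing all stubbornness values by $\gamma$. As $\gamma\to0$, the steady state tends to that of the absolute system for each of the finitely many pairs $(S_0,S_1)$.
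\end{IEEEproof}

The same scaling extends Proposition~\ref{pollLower.prop} to influenced leaders if the poll is not told the stubbornness values, as follows. In either choice of $S_1$, every queried node has the opinion of $o$. Each of the $t$ branches conducts $\kappa/(1+\kappa)$ toward $o$ when its leader has stubbornness $\kappa$ and edges have unit weight. So the answers coincide in the two cases for a common $\kappa$, and they do not depend on which untouched branches are used. This holds even when $\kappa$ is known. Letting $\kappa\to\infty$ recovers the bound.

\subsection{Proof of Theorem~\ref{converse.thm}}
\label{converse.app}

\begin{IEEEproof}
Let $M=\mathrm{diag}(\pi)(I-T)$. Its row and column sums are zero. Its rows are positive multiples of those of $L$, so it defines the same influence vectors. If the walk is reversible, then $M$ is the Laplacian of an undirected network, and Theorem~\ref{quantile.thm} applies.

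Suppose that $M$ is not symmetric. Delete the row and column of a node $c$. The remaining matrix is invertible. It is not symmetric, since otherwise the zero sums would make $M$ symmetric. So its inverse $G$ has $G_{a,b}\ne G_{b,a}$ for some $a$ and $b$.

Let $Q=\{a,b,c\}$, and let $M'$ be the Schur complement of $M$ onto $Q$. It has zero row and column sums and off-diagonal entries $-q_{xy}\le0$. Its $\{a,b\}$ block is the inverse of the $\{a,b\}$ block of $G$, so $q_{ab}\ne q_{ba}$. The zero sums give
\[
q_{ab}-q_{ba}=q_{bc}-q_{cb}=q_{ca}-q_{ac}=\gamma,
\]
and after exchanging $a$ and $b$ if necessary, $\gamma>0$.

Put $s_{xy}=q_{xy}+q_{yx}>0$ and $d_x=M'_{x,x}$. Then $d_a=(s_{ab}+s_{ca})/2$, and similarly for $b$ and $c$. Let $\lambda$ be supported on $Q$ and proportional to $(d_as_{bc},\,d_bs_{ca},\,d_cs_{ab})$.

For $U=\{a,b\}$, the influences of $a$ and $b$ on $c$ are $q_{ca}/d_c$ and $q_{cb}/d_c$. Hence $\lambda^\top(h^{a,U}-h^{b,U})$ is a positive multiple of
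\begin{align*}
&d_as_{bc}-d_bs_{ca}+s_{ab}(q_{ca}-q_{cb})\\
&\quad=s_{ab}\frac{s_{bc}-s_{ca}}2+s_{ab}\frac{s_{ca}-s_{bc}+2\gamma}2=\gamma s_{ab}>0 .
\end{align*}
So $\lambda^\top h^{a,U}>1/2$, and $\nu=e_b$ violates~(\ref{quota.eqn}) for $k=1$. The same calculation, with $a,b,c$ permuted cyclically, excludes $e_c$ and $e_a$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{log.thm}}
\label{log.app}

We use two known results.

\begin{lemma}[{\cite[Theorem 2]{CLRVW25}}]
\label{committee.lem}
For every finite list of rankings of $\V$ and every $1\le m\le n$, there is a set $N$ of $m$ nodes such that each $u\notin N$ is ranked above all of $N$ in at most a $9.8217/m$ fraction of the rankings.
\end{lemma}

\begin{lemma}[\cite{NNN12}]
\label{perm.lem}
There is a constant $c_0>0$ with the following property. For every power $r\ge3$ of $3$, there are three orderings of an $r$-element set such that every $\pm1$ coloring has a sum of absolute value at least $c_0\ln r$ on some prefix of one of the orderings.
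\end{lemma}

Lemma~\ref{committee.lem} extends to any distribution of rankings by rational approximation. Let $\beta$ be a nonzero nonnegative vector. Start the walk from the distribution $\beta/\one^\top\beta$, and rank the nodes by their first visits. We obtain a set $N$ of $m$ nodes with
\begin{align}
\label{net.eqn}
\sum_v\beta_v\Pr{}_v(\tau_u<\tau_N)\le\frac{10\,\one^\top\beta}{m}
\quad\text{for all }u .
\end{align}

\begin{IEEEproof}[Proof of (i)]
We use iterated rounding in the style of~\cite{BF81}. Start with $z_v=k/|B|$ on $B$ and $z_v=0$ elsewhere. We keep $z\in[0,1]^{\V}$ and $\one^\top z=k$, and we never change an integral entry.

Suppose that $z$ has $r>0$ fractional entries. Then $r\ge2$, since $k$ is an integer. Let $\beta_v=\min(z_v,1-z_v)$, so that $\one^\top\beta\le\min(k,r/2)$. Take $N$ as in~(\ref{net.eqn}) with $m=\lfloor r/2\rfloor\ge r/3$. Let $\xi$ be a vertex of the polytope
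\[
\{\xi:\ |\xi_v|\le\beta_v\ \ \forall v,\quad \xi^\top h^{p,N}=0\ \ \forall p\in N\}.
\]
Summing the equations gives $\one^\top\xi=0$. At least $r-m\ge r/2$ of the fractional coordinates have $|\xi_v|=\beta_v$. Each of these is integral in $z+\xi$ or in $z-\xi$. So one of the two vectors has at most $3r/4$ fractional entries, and we replace $z$ by it.

To bound the error of this step, fix any leader sets and let $\bar x=\sum_{p\in N}\hat x_ph^{p,N}$. Then $\xi^\top\bar x=0$. The vector $\hat x-\bar x$ has entries in $[-1,1]$, vanishes on $N$, and has zero Laplacian outside $N\cup S$. Hence
\[
|\hat x_v-\bar x_v|\le\Pr{}_v(\tau_S<\tau_N)\le\sum_{u\in S}\Pr{}_v(\tau_u<\tau_N).
\]
By~(\ref{net.eqn}),
\[
|\xi^\top\hat x|\le|S|\cdot\min(30k/r,\ 15).
\]
The steps with $r>2k$ contribute at most $15|S|\sum_{j\ge0}(3/4)^j=60|S|$ in total. There are at most $1+\log_{4/3}k$ steps with $2\le r\le2k$, and each contributes at most $15|S|$. The total is at most $(75+53\ln k)|S|$. The final $z$ is the indicator of the required set $P$.
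\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii)]
Let $|B|=2k$. Apply Lemma~\ref{perm.lem} with the largest power $r\le2k$ of $3$, and append the other elements of $B$ to each ordering. Let $\sigma_i(v)$ be the position of $v$ in ordering $i$.

Take three paths with unit weights and nodes $(i,1),\dots,(i,2k)$, for $i=1,2,3$. Join their last nodes to a common root by unit edges. Join each $v\in B$ to the three nodes $(i,\sigma_i(v))$ with weight $\eps$.

Given $P$, color its elements $+1$ and the rest of $B$ with $-1$. Choose $i$ and $j$ so that the first $j$ elements of ordering $i$ have a color sum of absolute value at least $c_0\ln r$. Let $S_1=\{(i,j)\}$, and let $S_0$ consist of the next node toward the root.

As $\eps\to0$, the opinions tend to $1$ on $(i,1),\dots,(i,j)$ and to $0$ on the other path nodes. The opinion of $v\in B$ is the mean over its three neighbors. It therefore tends to $1/3$ if $\sigma_i(v)\le j$, and to $0$ otherwise. The left side of~(\ref{log.eqn}) tends to a value of at least $c_0\ln r/(6k)$.

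There are finitely many choices of $P$, so a single small $\eps$ gives half this bound for all of them. Since $r\ge\max(3,2k/3)$, the claim follows.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{hard.thm}}
\label{hard.app}

\begin{IEEEproof}
The following problem is PLS-complete~\cite{SY91}. Given symmetric integer weights $a_{uv}$ on the pairs of $n=2k\ge4$ nodes, find a $k$-element set $P$ whose cut weight cannot be lowered by exchanging one node of $P$ with one node outside it.

Solve the nonsingular system
\[
(n-2)b_u+\sum_vb_v=\sum_{v\ne u}a_{uv},\qquad u\in\V .
\]
Let $C$ have zero diagonal and entries $C_{u,v}=a_{uv}-b_u-b_v$ for $u\ne v$. Then $C\one=0$. If $\nu$ is the indicator of a $k$-element set $P$, then
\begin{align}
\label{cut.eqn}
-\nu^\top C\nu=\nu^\top C(\one-\nu)=\mathrm{cut}(P)-k\sum_vb_v .
\end{align}
Let $K=\max(1,\max_{u,v}|C_{u,v}|)$ and $\eps=1/(10n^3K^2)$. Give the complete graph the weights $w(u,v)=1-\eps C_{u,v}$. They lie in $[1/2,3/2]$ and have polynomial bit length.

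On $\one^\perp$ we have $L=nI+\eps C$, and $\|C\|\le nK$. So on this subspace $L^\dag=I/n-\eps C/n^2+E$ with $\|E\|\le2\eps^2K^2/n$. For $u\ne v$, it follows that
\[
\Bigl|R_{u,v}-\frac2n-\frac{2\eps}{n^2}C_{u,v}\Bigr|\le\frac{4\eps^2K^2}{n}.
\]
Substituting in~(\ref{energy.eqn}), we find that for nonnegative $\nu\in\mathcal X$,
\begin{align}
\label{expand.eqn}
\Psi(\nu)=\Psi_0+\frac{\nu^\top\nu}{n}-\frac{\eps}{n^2}\,\nu^\top C\nu+\rho(\nu),
\end{align}
where $\Psi_0$ is a constant and $|\rho(\nu)|\le4n\eps^2K^2<\eps/(2n^2)$.

Let $\nu$ be a $k$-quantile vector. By Theorem~\ref{quantile.thm}, it is a local minimum. Suppose that $\nu_u\ge2$ for some $u$. Some node $v$ has $\nu_v=0$, and moving a unit from $u$ to $v$ lowers $\nu^\top\nu/n$ by at least $2/n$. The last two terms of~(\ref{expand.eqn}) change by less than $\eps K/2+\eps/n^2<2/n$. This contradicts local minimality. Hence $\nu$ is the indicator of a $k$-element set $P$.

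If an exchange lowered $\mathrm{cut}(P)$, it would lower it by at least $1$. By~(\ref{cut.eqn}) and~(\ref{expand.eqn}), it would then lower $\Psi$. So $P$ solves the given instance.
\end{IEEEproof}

\end{document}
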